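# Optimal Quantile Estimation from Surrogate Models with Small Mean Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a quantile of a simulation output from $n$ evaluations of a costly function $m$. Existing rates for importance sampling surrogate estimates need a surrogate which is accurate at every point near the relevant level set. We show that accuracy in mean square suffices. Any regression procedure with root mean squared error $\rho_n$ under every design distribution yields a quantile estimate with error of order $\rho_n\log(n)/\sqrt n$. The logarithm disappears for $L_\nu$ errors with $\nu>2$, and the statement fails for $\nu<2$.

This determines the optimal rate on every reproducing kernel Hilbert space whose optimal uniform kriging error $\delta_n$ satisfies a doubling condition. The minimax error is of exact order $\delta_n\log(n)/n$ for importance sampling designs, and $\delta_n/n$ if arbitrary linear measurements are allowed. On Sobolev spaces it is $n^{-1/2-s/d}\log(n)$ for unrestricted evaluations, logarithm included. We also obtain a rate close to $1/n$ for neural networks in any dimension, and the optimal exponent $1+2/d$ for maxima of infinitely smooth responses.

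*AMS classification:* Primary 62G05; secondary 62G30, 65C05.

*Key words and phrases:* Quantile estimation, importance sampling, surrogate models, kriging, minimax rate of convergence.

## 1 Introduction

A computer experiment turns a random input $X$ with known distribution into an output $Y=m(X)$, and each evaluation of $m$ is expensive. Let $G$ be the distribution function of $Y$ and fix $\alpha\in(0,1)$. We ask how accurately
$$q=\inf\{y: G(y)\ge\alpha\}$$
can be determined from $n$ evaluations.

Order statistics achieve the rate $n^{-1/2}$. To do better, one spends part of the budget on a surrogate $m_n$ of $m$ and lets it direct the remaining evaluations. Rates for such estimates were obtained by Enss et al. (2016), Kohler et al. (2018) and Kohler and Krzyżak (2018). Our starting point is the general bound of Kohler and Tent (2016). They assume that
$$|m_n(x)-m(x)|\le \frac{\delta_n}2+\frac12|m(x)-q| \tag{1}$$
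for all $x$ outside a set of negligible probability, and show that importance sampling then achieves the rate $\delta_n\log(n)/\sqrt n$. For functions of Hölder smoothness $p$ on $\mathbb R^d$ this is $n^{-1/2-p/d}$ up to logarithms. For Lipschitz functions satisfying a volume condition near the level set, Bernard et al. (2021) and Gu and Rey (2024) found the optimal deterministic rate $n^{-1/(d-1)}$ for failure probabilities and quantiles, respectively.

In practice the surrogate is often obtained by kriging or from a neural network. Kriging is combined with importance sampling in, e.g., Dubourg, Deheeger and Sudret (2011), Auffray, Barbillon and Marin (2014) and Renganathan and Booth (2026). We know of no minimax rates for quantiles on the function classes underlying these methods. Condition (1) is an obstacle here: on these classes the attainable pointwise error is much larger than the attainable mean squared error, and it need not tend to zero at all.

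For the *mean* of $Y$, a small mean squared error is enough, because the surrogate can serve as a control variate (cf. Novak (1988), Oates, Girolami and Chopin (2017) and Blanchet et al. (2023)). A quantile depends on $m$ near an unknown level set, and the whole error of a surrogate may be concentrated there.

We overcome this by refitting the surrogate repeatedly under the importance sampling distribution which it induces. The results are as follows.

* A root mean squared error $\rho_n$, attainable under every design distribution, gives the rate $\rho_n\log(n)/\sqrt n$. Neither (1), nor smoothness, nor an initial quantile estimate is required.
* For a kernel with optimal uniform kriging error $\delta_n$ we obtain the rate $\delta_n\log(n)/n$. This is $\sqrt n$ times smaller than what (1) gives with the same $\delta_n$. We prove matching lower bounds for all kernels satisfying a doubling condition.
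* If $m$ is the maximum of an infinitely smooth response over time, space or frequency, the optimal exponent is $1+2/d$, although $m$ is in general only Lipschitz continuous.

Several ingredients have precedents. Sampling according to the ranks of the surrogate output appears in Cannamela, Garnier and Iooss (2008), and control variates for quantiles in Hesterberg and Nelson (1998). Refitting near an estimated boundary is the principle of margin based active learning (Balcan, Broder and Zhang (2007)). Weights inversely proportional to an estimated gap, refitted in stages of doubling length, are used for contextual bandits (Abe and Long (1999), Simchi-Levi and Xu (2022)). The lower bounds use Bakhvalov's method of averaging over a prior (cf. Novak (1988)).

We write $I_A$ for an indicator and $x^{(1)}$ for the first component of $x$. Positive constants independent of $n$ are denoted by $c,c'$ and may change from line to line. The notation $a_n\asymp b_n$ means $c\,b_n\le a_n\le c'b_n$ for large $n$. Estimates may be sequential and randomized, and are taken to be measurable. Only evaluations of $m$ count as cost.

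Section 2 contains the estimate and its general error bound. Kernels are treated in Section 3 and maxima in Section 4. The theorems are proven in Section 5.

## 2 A general error bound

Let $D$ be a measurable space and let $m:D\to[-1,1]$ be measurable. We allow an additive input whose effect is known, such as a trend, a cheap approximate model or a random resistance. Thus $(X,U)$ has a known distribution on $D\times\mathbb R$, and
$$Y=m(X)+U .$$
The model of Section 1 is the case $U=0$. We assume that for some $\kappa\ge1$
$$\kappa^{-1}\min\{|y-q|,1\}\le|G(y)-\alpha|\le\kappa|y-q|\qquad(y\in\mathbb R). \tag{2}$$
Such a $\kappa$ exists whenever $Y$ has a density which is continuous and positive at $q$.

Let $\nu\ge2$ and $a=\nu/2$. We are given a regression procedure which, for any $k\in\mathbb N$ and any distribution $\mu$ on $D$, uses at most $k$ evaluations of $m$ and returns a function $m_{k,\mu}$ with
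$$\mathbf E\int|m_{k,\mu}-m|^\nu\,d\mu\le\rho_k^\nu . \tag{3}$$
The procedure knows $\mu$ and chooses its own evaluation points. By truncation we may assume $|m_{k,\mu}|\le1$. The sequence $(\rho_k)$ is nonincreasing and satisfies, for some $\gamma\ge1$,
$$\rho_1\ge1,\qquad\rho_k\le\gamma\,\rho_{2k}\quad(k\in\mathbb N). \tag{4}$$

For a parameter $\tau>0$ define a density on $[0,1]$ by
$$h(u)=\frac1{L\,(|u-\alpha|+\tau)^{a}},\qquad L=\int_0^1\frac{du}{(|u-\alpha|+\tau)^{a}} .$$
Let $\xi$ be uniform on $[0,1]$ and independent of $(X,U)$. For a function $f$, let $F$ be the distribution function of $S_f=f(X)+U$, and define the rank
$$R_f=F(S_f-)+\xi\,\big(F(S_f)-F(S_f-)\big).$$
It is uniformly distributed on $[0,1]$. Let $\mathbf P_f$ be the distribution with density $h(R_f)$ with respect to the distribution of $(X,U,\xi)$. Sampling from it requires no evaluation of $m$.

Let $n\ge8$, $T=\lfloor\log_2n\rfloor-2$ and $f_0=0$. For $j=1,\dots,T$ set, using fresh random numbers,
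$$f_j=m_{2^j,\mu_j},\qquad\text{where $\mu_j$ is the distribution of $X$ under }\mathbf P_{f_{j-1}} .$$
This takes fewer than $n/2$ evaluations. Then draw $n'=\lfloor n/2\rfloor$ independent triples $(X_i,U_i,\xi_i)$ from $\mathbf P_{f_T}$. Let $R_i$ be the corresponding values of $R_{f_T}$ and let $Y_i=m(X_i)+U_i$. Our estimate is
$$\hat q_n=\inf\{y:\hat G_n(y)\ge\alpha\},\qquad \hat G_n(y)=\alpha+\frac1{n'}\sum_{i=1}^{n'}\frac{I_{\{Y_i\le y\}}-I_{\{R_i\le\alpha\}}}{h(R_i)} .$$

**Theorem 1.** *Assume (2), (3), (4) and $0<\tau\le\rho_n\le1/2$. Then*
$$\mathbf P\{|\hat q_n-q|>t\}\le c\,\frac{L^2\rho_n^{\nu}}{n\,t^2}\qquad(0<t\le\rho_n),$$
*where $c$ depends only on $\nu$, $\kappa$ and $\gamma$. In particular, the choice $\tau=\rho_n$ gives*
$$|\hat q_n-q|=O_{\mathbf P}\Big(\frac{\rho_n\log n}{\sqrt n}\Big)\ \text{ if }\nu=2,\qquad |\hat q_n-q|=O_{\mathbf P}\Big(\frac{\rho_n}{\sqrt n}\Big)\ \text{ if }\nu>2 .$$

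**Remark 1.** For $\nu=2$ we have $L\le2\log(1+1/\tau)$. Hence $\rho_n$ need not be known: any $\tau=n^{-b}\le\rho_n$ gives the same rate.

**Remark 2.** The proof uses (3) only for $\mu\le(2/\tau)^a\,\mathbf P_X$. The regression procedure may therefore ignore a set of probability $\tau^a\rho_n^\nu$, such as the tail of a normal distribution.

**Remark 3.** The exponent $2$ is a threshold. Let $m$ be zero or the indicator of a single point. Evaluating $m$ at the $k$ heaviest atoms of $\mu$ gives (3) with $\rho_k=k^{-1/\nu}$. Let $X$ be uniform on $4n$ points, and let $U$ be independent and uniform on a long interval. Then $q=\text{const}+\mathbf E\,m(X)$. For $m=0$ some point is evaluated with probability at most $1/4$, so an error of order $1/n$ is unavoidable. For $\nu<2$ this exceeds $\rho_n/\sqrt n$ by a power of $n$. Theorem 2 will show that the logarithm is necessary for $\nu=2$.

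For a class $\mathcal F$ of functions define the *minimax error* $Q_n(\mathcal F)$ as the infimum of all $\epsilon$ with the following property. For every distribution of $(X,U)$ there is an estimate $\hat q$, using at most $n$ evaluations, such that
$$\mathbf P\{|\hat q-q|\le\epsilon\}\ge3/4\quad\text{for all }m\in\mathcal F\text{ satisfying (2)}. \tag{5}$$
Here $\alpha$ and $\kappa$ are fixed. In lower bounds, $\kappa$ is assumed to exceed a constant depending on $\alpha$ and $\mathcal F$. The criterion is distribution-free, so particular input distributions may admit faster rates.

As a first application, let $\sigma:\mathbb R\to[0,1]$ be monotone. Let $\mathcal N_d$ consist of all networks $\sum_jw_j\sigma(v_j^{\top}x+b_j)$ on $\mathbb R^d$ with $\sum_j|w_j|\le1$. The width and the inner weights are unrestricted.

**Corollary 1.** *For large $n$ we have $Q_n(\mathcal N_d)\le c\sqrt d\,(\log n)^{5/2}/n$, where $c$ depends only on $\kappa$.*

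**Proof.** The class is the absolutely convex hull of a bounded VC subgraph class of index $O(d)$. Its Rademacher complexity on any $k$ points is therefore at most $\mathcal R_k=c\sqrt{d/k}$. Draw $k$ independent points from $\mu$. By Theorem 1 of Srebro, Sridharan and Tewari (2010), with probability at least $1-e^{-u}$ every member of the class which interpolates $m$ at these points has squared $L_2(\mu)$ error at most $c(\mathcal R_k^2\log^3(e^3k)+u/k)$. Hence Theorem 1 applies with $\nu=2$ and $\rho_k^2=c\,d\log^3(e^3k)/k$. □

## 3 Optimal quantile estimates based on kernel surrogates

Let $K$ be a measurable positive semidefinite kernel on $D$ with $K(x,x)\le1$. Assume that its reproducing kernel Hilbert space $H$ is separable, and let $\mathcal F_K$ be the unit ball. With $K_x=K(x,\cdot)$ set
$$\delta_n=\inf_{x_1,\dots,x_n\in D}\ \sup_{x\in D}\ \operatorname{dist}_H\big(K_x,\operatorname{span}\{K_{x_1},\dots,K_{x_n}\}\big).$$
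This is the maximal kriging standard deviation of the best design. It is also the optimal worst case error of kernel interpolation on $\mathcal F_K$ in the supremum norm.

We consider two variants of $Q_n$. In $Q_n^{\rm is}$, the evaluation points must have distributions which are absolutely continuous with respect to $\mathbf P_X$, as in any importance sampling scheme. In $Q_n^{\rm lin}$, each evaluation may be replaced by an arbitrary continuous linear functional of $m$. Clearly $Q_n^{\rm lin}\le Q_n\le Q_n^{\rm is}$.

**Theorem 2.** *Assume $0<\delta_k\le\gamma\,\delta_{2k}$ for some $\gamma$ and all $k$.*

*a) We have* 
$$Q_n^{\rm is}(\mathcal F_K)\asymp\frac{\delta_n\log n}{n}.$$

*b) We have*
$$Q_n^{\rm lin}(\mathcal F_K)\asymp\frac{\delta_n}{n}.$$

*c) If $H$ is, up to equivalence of norms, the Sobolev space $H^s([0,1]^d)$ with $s>d/2$, then*
$$Q_n(\mathcal F_K)\asymp n^{-1/2-s/d}\log n .$$
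*This lower bound holds already for $U=0$ and inputs $X$ with a Lebesgue density.*

*All upper bounds are attained by the estimate of Section 2.*

**Remark 4.** Part c) covers the Matérn kernels. Here $\delta_n\asymp n^{1/2-s/d}$ (Novak and Triebel (2006)), so (1) leads only to the rate $n^{-s/d}\log n$. Used as a control variate, the surrogate from our proof estimates the mean at the rate $n^{-1/2-s/d}$, which is the classical optimal rate. Thus quantiles are harder than means by exactly one logarithm.

**Remark 5.** Both ends of the range $Q_n^{\rm lin}\le Q_n\le Q_n^{\rm is}$ occur. Sobolev spaces give the upper end. The linear kernel on the unit ball of $\ell_2$ gives the lower end, since every continuous linear functional is then a multiple of an evaluation.

**Remark 6.** No decay of $\delta_n$ is required. The upper bounds also hold with any nonincreasing doubling majorant in place of $\delta_n$. In particular, the rate $\log(n)/n$ is attained for every kernel as above, in any dimension. For periodic spaces of mixed smoothness $s>1/2$ we have $\delta_n\asymp n^{1/2-s}(\log n)^{(d-1)s}$ (Temlyakov (1993)), and a) gives $n^{-1/2-s}(\log n)^{(d-1)s+1}$.

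## 4 Quantile estimates for maximal responses

Outputs of engineering models are often maxima, such as the largest stress in a structure or the maximal magnification of a vibration studied by Kohler and Tent (2016). Let $l\ge1$ and $p\ge2$ be integers. Let $\mathcal M_p$ consist of the functions
$$m(x)=\max_{\omega\in[0,1]^l}V(x,\omega)\qquad(x\in[0,1]^d),$$
where $V$ and its partial derivatives up to order $p$ are continuous and bounded by one in absolute value. Only values of $m$ are observed.

However smooth $V$ is, $m$ can have kinks where the maximizer jumps. Treating it as a Lipschitz function gives the rate $n^{-1/2-1/d}$ up to logarithms. The next theorem doubles this exponent as $p\to\infty$.

**Theorem 3.** *If $p>(d+l)/2$, then for large $n$*
$$c\,n^{-1-2/d}\le Q_n(\mathcal M_p)\le c'\,(\log n)^{1+2/d}\;n^{-1-2/d+(d+l)/(dp)} .$$
*The lower bound holds already for $U=0$, inputs with a Lebesgue density, and responses $V$ from a bounded subset of $C^\infty$.*

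**Remark 7.** For infinitely smooth responses, every exponent below $1+2/d$ is therefore attainable and no larger one is, whatever $l$ may be. We do not determine the exact exponent for finite $p$.

## 5 Proofs

### 5.1 Proof of Theorem 1

Constants in this subsection depend only on $\nu$, $\kappa$ and $\gamma$. Set $\Delta=|Y-q|$. For measurable $f:D\to[-1,1]$ define
$$e_f=|f(X)-m(X)|,\qquad \bar e_f=e_f\,I_{\{e_f>\Delta/2\}},\qquad\Lambda(f)=\mathbf E\,\bar e_f^{\,a},\qquad\sigma_f=\Lambda(f)^{1/(1+a)} .$$
The quantity $\Lambda(f)$ is an averaged counterpart of the local error in (1). We use repeatedly that $e_f\le\bar e_f+\Delta/2$ and, by (2), that $\mathbf P\{\Delta\le t\}\le2\kappa t$.

The first lemma shows that $\Lambda(f)$ controls the ranks.

**Lemma 1.** *We have*
$$R_f-\alpha\le3\kappa\max\{S_f-q,\sigma_f\},\qquad\alpha-R_f\le3\kappa\max\{q-S_f,\sigma_f\}.$$
*In particular,*
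$$|R_f-\alpha|\le3\kappa\big(\tfrac32\Delta+\bar e_f+\sigma_f\big). \tag{6}$$

**Proof.** Let $t>\sigma_f$. If $S_f\le q+t$ and $Y>q+2t$, then $e_f\ge\Delta-t>\Delta/2>t$, so $\bar e_f>t$. By Markov's inequality this has probability at most $\sigma_f^{1+a}/t^a\le t$. Therefore
$$F(q+t)\le G(q+2t)+t\le\alpha+3\kappa t .$$
In the same way,
$$\mathbf P\{S_f\ge q-t\}\le\mathbf P\{Y\ge q-2t\}+t\le1-\alpha+3\kappa t,$$
that is, $F((q-t)-)\ge\alpha-3\kappa t$. Since $F(S_f-)\le R_f\le F(S_f)$, the first two inequalities follow on letting $t$ decrease to the respective maximum. They imply (6), because $|S_f-q|\le\Delta+e_f$. □

The second lemma shows that refitting contracts the local error.

**Lemma 2.** *Let $f,g:D\to[-1,1]$ and $A=\mathbf E\{e_g^{2a}(|R_f-\alpha|+\tau)^{-a}\}$. For every $\eta\in(0,1]$,*
$$\Lambda(g)\le\eta\,\big(\Lambda(f)+\tau^{1+a}\big)+c\,A/\eta .$$

**Proof.** We may assume $\Lambda(g)>0$. Define $t$ by $8\kappa t^{1+a}=\Lambda(g)$ and let $B=\{\bar e_g>t\}$. Markov's inequality gives $\mathbf P(B)\le8\kappa t$.

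On $\{0<\bar e_g\le t\}$ we have $\Delta\le2t$. This event thus contributes at most $4\kappa t^{1+a}=\Lambda(g)/2$ to $\Lambda(g)$. By the Cauchy–Schwarz inequality,
$$\Lambda(g)^2/4\le\big(\mathbf E\{\bar e_g^{\,a}I_B\}\big)^2\le A\cdot\mathbf E\{(|R_f-\alpha|+\tau)^aI_B\}.$$
On $B$ we have $\Delta\le2\bar e_g$. By (6), the last expectation is at most
$$c\,\big(\Lambda(g)+\Lambda(f)+(\sigma_f^a+\tau^a)\,t\big)\le c'\big(\Lambda(g)+\Lambda(f)+\tau^{1+a}\big),$$
where we used $x^at\le x^{1+a}+t^{1+a}$.

With $b=\Lambda(f)+\tau^{1+a}$ we have shown $\Lambda(g)^2\le cA(\Lambda(g)+b)$. Hence either $\Lambda(g)\le\eta b$ or $\Lambda(g)\le2cA/\eta$. □

**Proof of Theorem 1.** Write $\rho=\rho_n$. The interval $[0,1]$ contains an interval of length $\rho$ with endpoint $\alpha$. Hence
$$L\ge2^{-a}\rho^{1-a}\ge2^{-a}\qquad\text{and}\qquad\tau^{1+a}\le\rho^{1+a}\le2^aL\rho^\nu . \tag{7}$$

*Step 1: the local error of the last surrogate.* We show
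$$\mathbf E\,\Lambda(f_T)\le c\,L\rho^\nu . \tag{8}$$
Apply Lemma 2 with $f=f_{j-1}$, $g=f_j$ and $\eta=\gamma^{-\nu}/2$. Here $A=L\int|f_j-m|^\nu d\mu_j$. Condition (3), applied conditionally on $f_{j-1}$, and (4) give
$$\mathbf EA\le L\rho_{2^j}^\nu\le L\gamma^{\nu(T-j)}\rho_{2^T}^\nu .$$
Since $\Lambda(f_0)\le1$, iteration yields
$$\mathbf E\,\Lambda(f_T)\le\eta^T+\tau^{1+a}+c\,L\rho_{2^T}^\nu\sum_{j=1}^T2^{-(T-j)} .$$
By (4) we have $\eta^T\le\gamma^{-\nu T}\le\rho_{2^T}^\nu$. Moreover $\rho_{2^T}\le\gamma^3\rho$, because $2^{T+3}>n$. Together with (7) this proves (8).

*Step 2: the variance of $\hat G_n$.* Let $|y-q|\le\rho$ and condition on $f=f_T$. Since $R_f$ is uniform, $\hat G_n(y)$ has mean $G(y)$. Its variance is at most
$$\frac L{n'}\,\mathbf E\{(|R_f-\alpha|+\tau)^aI_W\},\qquad W=\{Y\le y,\ R_f>\alpha\}\cup\{Y>y,\ R_f\le\alpha\},$$
where the expectation refers to the original distribution of $(X,U,\xi)$.

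On the first part of $W$,
$$S_f-q\le(Y-q)+\Delta/2+\bar e_f\le\tfrac32\rho+\bar e_f .$$
On the second part the same bound holds for $q-S_f$. Set $b=6\kappa(\frac32\rho+\sigma_f)\ge\tau$. By Lemma 1,
$$|R_f-\alpha|\le3\kappa\bar e_f+b/2\quad\text{on }W .$$
Thus $|R_f-\alpha|+\tau\le12\kappa\bar e_f$ on $W\cap\{|R_f-\alpha|>b\}$. The event $\{|R_f-\alpha|\le b\}$ has probability at most $2b$. Consequently
$$\mathbf E\{(|R_f-\alpha|+\tau)^aI_W\}\le(12\kappa)^a\Lambda(f)+(2b)^{1+a}\le c\,\big(\Lambda(f)+\rho^{1+a}\big).$$
Averaging over $f_T$ and using (7) and (8), we obtain
$$\mathbf E\,|\hat G_n(y)-G(y)|^2\le c\,L^2\rho^\nu/n . \tag{9}$$

*Step 3: inversion.* The function $\hat G_n$ is nondecreasing. So $|\hat q_n-q|\le t$ whenever $\hat G_n(q-t)<\alpha\le\hat G_n(q+t)$. By (2), $G(q-t)\le\alpha-t/\kappa$ and $G(q+t)\ge\alpha+t/\kappa$. Chebyshev's inequality and (9) give the first assertion.

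Now let $\tau=\rho$. For $\nu>2$ we have $L\le2\rho^{1-a}/(a-1)$. For $\nu=2$ we have $L\le2\log(1+1/\rho)\le c\log n$ by (4). In both cases $L\rho^a/\sqrt n$ is bounded by a multiple of the stated rate and is $o(\rho)$. This proves the second assertion. □

### 5.2 Proof of Theorem 2

**Upper bounds.** Let $\mu$ be a distribution on $D$. Choose $k$ points such that the orthogonal projection $\Pi$ onto the span of their kernel functions satisfies $\|(I-\Pi)K_x\|_H\le2\delta_k$ for all $x$.

For a), regard $I-\Pi$ as an operator from $H$ to $L_2(\mu)$. Its squared Hilbert–Schmidt norm is
$$\int\|(I-\Pi)K_x\|_H^2\,\mu(dx)\le4\delta_k^2 .$$
Its $(k+1)$-th singular value is therefore at most $2\delta_k/\sqrt k$. Hence there is a subspace $E\subseteq L_2(\mu)$ of dimension at most $2k$ with
$$\operatorname{dist}_{L_2(\mu)}(m,E)\le2\delta_k/\sqrt k\qquad(m\in\mathcal F_K).$$
No evaluation of $m$ has been used so far.

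Theorem 1 of Dolbeault and Cohen (2022) provides, for any finite-dimensional $E\subseteq L_2(\mu)$, a random design of at most $c\dim E$ points and a weighted least squares estimate $\hat m$ such that
$$\mathbf E\|\hat m-m\|^2_{L_2(\mu)}\le c'\operatorname{dist}_{L_2(\mu)}(m,E)^2$$
for all $m$, with universal constants. The design is a subsample of points drawn from a density with respect to $\mu$, so it is admissible for $Q_n^{\rm is}$. By the doubling condition, (3) and (4) hold with $\nu=2$ and $\rho_k=c\,\delta_k/\sqrt k$; for small budgets use the zero function. Theorem 1 gives the upper bound in a). That in c) follows from $\delta_n\asymp n^{1/2-s/d}$.

For b) we use a random approximation in the manner of Mathé (1991). Compute $\Pi m$ from $k$ evaluations. Let $(\phi_i)$ be an orthonormal basis of the null space of $\Pi$, so that $\sum_i\phi_i(x)^2\le4\delta_k^2$. By dominated convergence there is an $M$ with
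$$\int\Big(\sum_{i>M}\phi_i^2\Big)^2d\mu\le\delta_k^4/k^2 .$$
Let $g_1,\dots,g_k$ be independent copies of $\sum_{i\le M}\pm\phi_i$ with independent uniform signs, and set
$$\hat m=\Pi m+\frac1k\sum_{j=1}^k\langle m,g_j\rangle_H\,g_j .$$
The bias of $\hat m(x)$ is at most $(\sum_{i>M}\phi_i(x)^2)^{1/2}$. The Cauchy–Schwarz and Khintchine inequalities give $\mathbf E\{\langle m,g_j\rangle_H^4\,g_j(x)^4\}\le c\,\delta_k^4$. So the fourth central moment of $\hat m(x)$ is at most $c\,\delta_k^4/k^2$.

Thus (3) holds with $\nu=4$ and $\rho_k=c\,\delta_k/\sqrt k$. The proof of Theorem 1 does not depend on the kind of measurements used by the regression procedure, and the upper bound in b) follows.

**Lower bounds.** We need two lemmas. The first is the classical extremal property of Fekete points.

**Lemma 3.** *For each $N$ there are $x_0,\dots,x_N\in D$ and $\psi_1,\dots,\psi_N\in H$ such that $\psi_i(x_j)=I_{\{i=j\}}$ and $\|\psi_i\|_H\le2/\delta_N$.*

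**Proof.** The supremum of the Gram determinant of $K_{x_0},\dots,K_{x_N}$ is finite, and it is positive because $\delta_N>0$. Choose points attaining at least a quarter of it. Let $E_i$ be the span of the $K_{x_j}$ with $j\ne i$, and let $r_i$ be the component of $K_{x_i}$ orthogonal to $E_i$. The determinant equals $\|r_i\|_H^2$ times a factor not depending on $x_i$. Hence
$$\|r_i\|_H\ge\tfrac12\sup_x\operatorname{dist}_H(K_x,E_i)\ge\delta_N/2 .$$
Set $\psi_i=r_i/\|r_i\|_H^2$. □

The second lemma produces the logarithm. It places about $\log n$ groups of inputs at geometrically increasing distances from the quantile. The function is perturbed more strongly, but more rarely, in the distant groups, so that all groups contribute equally to the uncertainty of $q$.

Let $J=\lfloor\frac14\log_2n\rfloor$ and $N=JM$, where $M$ is an integer and $2n\le N=O(n)$. Split $\{1,\dots,N\}$ into blocks $B_1,\dots,B_J$ of size $M$. Let $0<\rho=O(n^{-1/2})$ and set
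$$t_j=2^j\rho,\qquad\pi=\sum_{j=1}^Jt_j,\qquad\beta=\frac{\alpha-\sum_{j=1}^J4^{-j}t_j}{1-\pi}.$$
Then $\pi\to0$ and $\beta\to\alpha$.

**Lemma 4.** *Fix $w\in(0,1]$. Suppose that for all large $n$ there are disjoint sets $C_0,\dots,C_N$, functions $m_0,\psi_1,\dots,\psi_N\in H$ and a distribution of $(X,U)$ such that, with $Y_0=m_0(X)+U$:*

*(i) $\psi_i$ equals $1$ on $C_i$ and $0$ on the other sets, $\|m_0\|_H\le1/2$, and $\rho^2\sum_i\|\psi_i\|_H^2\le1/3200$.*

*(ii) $\mathbf P\{X\in C_i\}=t_j/M$ for $i\in B_j$. Given $X\in\bigcup_{i\in B_j}C_i$, the variable $Y_0$ has a density which is at most $4/t_j$ and vanishes outside $[t_j/2,t_j]$.*

*(iii) $\mathbf P\{X\in C_0\}=1-\pi$. Given $X\in C_0$, the variable $Y_0$ is uniform on $[-\beta w,(1-\beta)w]$.*

*(iv) At each admissible evaluation point at most one $\psi_i$ is nonzero.*

*Then (5) for $\mathcal F_K$ implies $\epsilon\ge c\,\rho\log(n)/\sqrt n$ for large $n$.*

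**Proof.** Let $m=m_0+\sum_i\zeta_i\psi_i$ with independent coefficients. For $i\in B_j$, the coefficient $\zeta_i$ takes each of the values $\pm2t_j$ with probability $4^{-j}$ and is zero otherwise. Then $\mathbf E\zeta_i=0$ and $\mathbf E\zeta_i^2=8\rho^2$. By (i), $\mathbf E\|m-m_0\|_H^2\le1/400$. So $m\in\mathcal F_K$ with probability at least $0.99$.

We check (2). On block $j$ the output lies in $[-3t_j/2,-t_j]$, $[t_j/2,t_j]$ or $[5t_j/2,3t_j]$, according to the sign of $\zeta_i$. Intervals of the same type have disjoint interiors for different $j$. So the density of $Y$ is at most $12+1/w$. It is at least $(1-\pi)/w$ on $[-\beta w,(1-\beta)w]$. Set
$$\Xi=\sum_{j=1}^J\sum_{i\in B_j}\frac{t_j}M\,I_{\{\zeta_i<0\}} .$$
By the choice of $\beta$,
$$G(y)=\alpha+(1-\pi)\,y/w+\Xi-\mathbf E\,\Xi\qquad(|y|<\rho).$$
In particular $|G(0)-\alpha|\le\pi$. Hence $q\to0$ uniformly in the coefficients, and (2) holds with a constant depending only on $\alpha$ and $w$.

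Every summand of $\Xi$ has variance between $\frac34\rho^2/M^2$ and $\rho^2/M^2$. Put
$$v=\sqrt N\rho/M=J\rho/\sqrt N .$$
Then $\operatorname{Var}\Xi\le v^2=o(\rho^2)$. With probability tending to one we therefore have
$$q=-\frac{w}{1-\pi}\,(\Xi-\mathbf E\,\Xi). \tag{10}$$

By (iv), each evaluation reveals at most one coefficient. Condition on the random numbers of the estimate and on its observations. At least $N/2$ coefficients remain unrevealed, and they are still independent with their original distributions. So the conditional variance of $\Xi$ is at least $3v^2/8$. Its summands are bounded by $t_J/M\le n^{1/4}\rho/M=o(v)$. By the Berry–Esseen inequality, for large $n$ every interval of length $v/10$ contains $\Xi$ with conditional probability at most $0.1$.

By (10), $|\hat q-q|\le wv/20$ thus has probability at most $0.1+o(1)$. On the other hand, (5) implies that $|\hat q-q|\le\epsilon$ has probability at least $0.74$. Hence $\epsilon>wv/20$. □

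*Lower bound in a).* Take $M=\lceil2n/J\rceil$ and the points and functions of Lemma 3. Let
$$C_i=\{x_i\},\qquad m_0=0,\qquad w=1,\qquad\rho=\frac{\delta_N}{120\sqrt N}.$$
Give the points the probabilities in (ii) and (iii), and let $U$ be conditionally uniform on the intervals stated there. Only $x_0,\dots,x_N$ can be evaluated, so (iv) holds. Since $\delta_N\ge c\,\delta_n$, Lemma 4 gives the assertion.

*Lower bound in c).* Let $U=0$ and $C_0=\{x:x^{(1)}\ge1/2\}$. Consider the slabs
$$\frac{2j-1}{8J}\le x^{(1)}\le\frac{2j}{8J}\qquad(j=1,\dots,J).$$
Divide them into cubes of side $b$, where $1/b$ is the smallest multiple of $8J$ for which the total number $N=b^{-d}/8$ of cubes is at least $2n$. Block $B_j$ consists of the cubes in slab $j$.

Let $C_i$ be the concentric cube of side $b/2$ in cube $i$. Let $\psi_i$ be a rescaled copy of a fixed smooth bump, equal to one on $C_i$ and supported in the interior of cube $i$. Then (iv) holds at all points, and $\|\psi_i\|_H\le c\,b^{d/2-s}$. The last condition in (i) thus holds for some $\rho\asymp n^{-s/d}$.

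Let $X$ be conditionally uniform on each $C_i$, with the probabilities in (ii) and (iii). Let $m_0$ depend only on $x^{(1)}$. On slab $j$ it increases linearly from $t_j/2$ to $t_j$, and on $C_0$ it equals $w(2x^{(1)}-1-\beta)$. This gives (ii) and (iii).

Cut off the pieces on the slabs smoothly within distance $1/(16J)$. Their derivatives up to order $\lceil s\rceil$ are then $O(t_JJ^{\lceil s\rceil})=o(1)$. Cut off the piece on $C_0$ smoothly between $x^{(1)}=0.4$ and $x^{(1)}=0.5$. For a small constant $w$ we obtain $\|m_0\|_H\le1/2$, and Lemma 4 applies.

*Lower bound in b).* Linear measurements can combine many coefficients, so a different argument is needed. We use the fact that they do not reveal the length of the unobserved part of a Gaussian vector, while the quantile depends on this length.

Let $N=\lambda n$ with an integer constant $\lambda\ge2$ chosen below. Take the points and functions of Lemma 3 and set $\rho=\delta_N/(20\sqrt N)$. Let
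$$m=\rho\sum_{i=1}^Ng_i\psi_i ,$$
where $g$ is standard normal in $\mathbb R^N$. Then $\mathbf E\|m\|_H^2\le1/100$, so $m\in\mathcal F_K$ with probability at least $0.99$.

For $i\ge1$ let $\mathbf P\{X=x_i\}=\rho/N$, and let $U$ be conditionally normal with mean $\rho$ and variance $\rho^2$. With the remaining probability let $X=x_0$, and let $U$ be uniform on $[-\beta,1-\beta]$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. For $y\in[-\beta,1-\beta]$ the distribution function of $Y$ is
$$G_g(y)=(1-\rho)(\beta+y)+\frac\rho N\sum_{i=1}^N\Phi(y/\rho-1-g_i).$$
Choose $\beta$ such that $\mathbf E\,G_g(0)=\alpha$; then $\beta\to\alpha$. The density of $Y$ is at most $2$ everywhere and at least $1/2$ on $[-\beta,1-\beta]$. Moreover $|G_g(0)-\alpha|\le\rho$. So (2) holds for every $g$, and the quantile satisfies
$$|q(g)|\le2|G_g(0)-\alpha|=O_{\mathbf P}(\rho/\sqrt N). \tag{11}$$

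Condition on the random numbers of the estimate. Its measurements are sequentially chosen linear forms in $g$. After orthonormalizing them, and adding forms if necessary, we may assume that there are exactly $n$ orthonormal ones. By rotation invariance, applied successively, the observed values are independent and standard normal. Given these values, the remaining component of $g$ is standard normal on the orthogonal complement. Hence
$$g=u+r\theta ,$$
where $u$ is determined by the observations, $\|u\|^2$ is $\chi^2_n$-distributed, and $\theta$ is a unit vector orthogonal to all measured forms. The length $r$ is $\chi_{N-n}$-distributed and independent of the observations and of $\theta$.

The vector $g'=g+\theta/10$ produces the same observations as $g$. The density of $r$ is unimodal and bounded by one. So the distributions of $g$ and $g'$ have total variation distance at most $0.1$. Under (5), the common output of the estimate is within $\epsilon$ of $q(g)$ with probability at least $0.74$. It is within $\epsilon$ of $q(g')$ with probability at least $0.64$. Thus
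$$\mathbf P\{|q(g)-q(g')|\le2\epsilon\}\ge0.38 . \tag{12}$$

Put $\varphi_i=\varphi(q(g)/\rho-1-g_i)$. Taylor's formula and $\|\theta\|=1$ give
$$G_{g'}(q(g))-\alpha=\frac{\rho}{10\,rN}\Big(-\sum_i\varphi_ig_i+\sum_i\varphi_iu_i\Big)+O(\rho/N).$$
By (11), the Lipschitz continuity of $\varphi$ and the law of large numbers,
$$-\frac1N\sum_i\varphi_ig_i\to c_0=-\mathbf E\{g_1\varphi(1+g_1)\}>0\quad\text{in probability}.$$
With probability tending to one we also have $r\le2\sqrt N$ and
$$\Big|\sum_i\varphi_iu_i\Big|\le0.4\sqrt N\,\|u\|\le N/\sqrt\lambda .$$
Choose $\lambda\ge16/c_0^2$. Then $G_{g'}(q(g))-\alpha\ge c\rho/\sqrt N$ with probability tending to one. Since the density is at most $2$, this implies $|q(g)-q(g')|\ge c\rho/(2\sqrt N)$. Comparison with (12) gives $\epsilon\ge c\,\delta_N/N\ge c'\delta_n/n$. □

### 5.3 Proof of Theorem 3

*Step 1: a uniformly accurate surrogate.* We show that $k$ evaluations yield a function $\tilde m$ with
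$$\|\tilde m-m\|_\infty\le\eta_k=c\,\big(\log(ek)/k\big)^{2/d}.$$
The construction adapts Dudley's (1974) approximation of convex sets.

The functions $V(x,\omega)+\frac d2\|x\|^2$ are convex in $x$ and have uniformly bounded gradients. So $f(x)=m(x)+\frac d2\|x\|^2$ is convex, and at every $x$ it has a subgradient $v$ with $\|v\|\le c$. For $z\in\mathbb R^d$ let
$$f^*(z)=\min_{y\in[0,1]^d}\big\{f(y)+\tfrac12\|y-z\|^2\big\}.$$
The function being minimized is strongly convex with parameter one, and it has the subgradient $v+x-z$ at $x$. Hence
$$0\le f(x)-\big(f^*(z)-\tfrac12\|x-z\|^2\big)\le\tfrac12\|x+v-z\|^2 .$$
Take a grid of mesh $b$ covering the bounded set of all points $x+v$. The maximum of $f^*(z)-\frac12\|x-z\|^2$ over its $O(b^{-d})$ points approximates $f$ uniformly within $O(b^2)$.

The minimum of a continuous convex function on a cube of fixed dimension can be found, up to $\epsilon$ times its oscillation, from $O(\log(1/\epsilon))$ function values (Protasov (1996)). So each $f^*(z)$ is obtained within $b^2$ from $O(\log(1/b))$ evaluations of $m$. The choice $b\asymp(\log(ek)/k)^{1/d}$ proves the claim.

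*Step 2: reducing the mean squared error.* Given $\mu$, evaluate $m$ at $k$ further points drawn independently from $\mu$. Choose $\hat m\in\mathcal M_p$ which interpolates these values and satisfies $\|\hat m-\tilde m\|_\infty\le\eta_k$. This is possible, since $m$ itself qualifies. Then $\|\hat m-m\|_\infty\le2\eta_k$.

By Kolmogorov and Tikhomirov (1959), the responses $V$ have a $t$-net in the supremum norm of logarithmic cardinality at most $c\,t^{-(d+l)/p}$. Maximization over $\omega$ does not increase distances. So $\mathcal M_p$ has a $t$-net $\mathcal G_t$ of at most the same size.

Let $g\in\mathcal G_t$ be within $t$ of $\hat m$. The set $\{|g-m|>t\}$ contains $\{|\hat m-m|>2t\}$ but no sample point. A union bound over $\mathcal G_t$ gives
$$\mathbf P\big\{\mu\{|\hat m-m|>2t\}>u\big\}\le|\mathcal G_t|\,e^{-ku}.$$
Integrating over $u$ and then over $t$, and using $p>(d+l)/2$, we get
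$$\mathbf E\int|\hat m-m|^2d\mu\le\int_0^{\eta_k}8t\,\frac{1+\log|\mathcal G_t|}{k}\,dt\le\frac{c\,\eta_k^{2-(d+l)/p}}k .$$
Theorem 1 with $\nu=2$ and $\rho_k=c\,\eta_k^{1-(d+l)/(2p)}/\sqrt k$ now yields the upper bound.

*Step 3: the lower bound.* Let $b>0$ be a small constant and let $r\to0$ as specified below. Set $\pi=br^2$ and $\beta=(\alpha-\pi)/(1-\pi)$. With probability $\pi$ let $X$ be uniform on $C_1=\{x:x^{(1)}\le1/4\}$, and otherwise uniform on $C_0=\{x:x^{(1)}\ge3/4\}$. Let
$$m_0(x)=-br^2x^{(1)}\quad(x^{(1)}\le\tfrac12),\qquad m_0(x)=\tfrac b{64}\,(4x^{(1)}-3-\beta)\quad(x^{(1)}\ge\tfrac34).$$
In between, take a convex combination of the two expressions with a fixed smooth cutoff. For $r^2\le1/32$ we have $|m_0|\le b/32$. The quantile of $m_0(X)$ is $0$.

For a ball $B(z,2r)\subseteq C_1$ define
$$V_z(x,\omega)=(1-\omega^{(1)})\,m_0(x)+\omega^{(1)}\,b\,(r^2-\|x-z\|^2).$$
These responses form a bounded subset of $C^\infty$. For small $b$, the class $\mathcal M_p$ contains $m_0$ and
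$$m_z(x)=\max_\omega V_z(x,\omega)=\max\{m_0(x),\,b(r^2-\|x-z\|^2)\}.$$
Outside $B(z,2r)$ the second term is at most $-3br^2$, and for $x^{(1)}\ge1/2$ it is at most $-b/32$. So $m_z=m_0$ outside this ball.

The distribution function of $m_z(X)$ at $0$ equals
$$\alpha-\mathbf P\{\|X-z\|<r\}=\alpha-c\,r^{2+d}.$$
The densities of $m_0(X)$ and $m_z(X)$ are bounded below on a fixed neighborhood of $0$, because of $C_0$. Apart from the contribution of the paraboloid they are bounded above. The paraboloid contributes a density of order at most $r^d$ below the level $br^2/2$, and a mass $O(r^{2+d})$ above it. It follows that the quantile $q_z$ of $m_z(X)$ satisfies $q_z\asymp r^{2+d}$, and that (2) holds for $m_0$ and all $m_z$ with a fixed $\kappa$.

Choose $r\asymp n^{-1/d}$ such that $C_1$ contains $4n$ disjoint balls of radius $2r$. When an estimate is run on $m_0$, one of these balls, say $B(z,2r)$, is visited with probability at most $1/4$. By (5), with probability at least $1/2$ the estimate avoids this ball and returns a value within $\epsilon$ of $0$. On this event it returns the same value for $m_z$. For $m_z$ its output is also within $\epsilon$ of $q_z$ with probability at least $3/4$. Hence $2\epsilon\ge q_z\ge c\,n^{-1-2/d}$. □
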